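# ON THE DISTANCE FROM SECOND-ORDER RESAMPLING LIMITS TO EXACT CONFIDENCE LIMITS FOR A BOUNDED MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling algorithms with suitable exchangeable weights give confidence limits for a mean that are correct to second order, but their coverage is only approximate. We ask how far the second-order limit must be moved, with randomization allowed, if its coverage is to equal a fixed nominal level exactly, for all sample sizes and all populations on a known bounded interval. At a given nondegenerate population the answer is governed by $\Gamma(\omega)=E\{(X-\mu)e^{\mathrm i\omega(X-\mu)}\}$. A move of size $O_p(n^{-1})$ always suffices. A move of size $o_p(n^{-1})$, which preserves second-order correctness, suffices if and only if $\Gamma$ has no real zero other than $0$. If $|\Gamma(\omega)|\asymp\omega^{-k}$ on $[1,\infty)$, with $k>1$, the least possible distance is $n^{-1-1/(2k)+o(1)}$. A single procedure attains all these rates without knowledge of the population.

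*Key words and phrases.* Bootstrap, characteristic function, deconvolution, exact coverage, jackknife, second-order correctness, zero-bias distribution.

## 1. Introduction.

Bootstrap confidence limits are usually judged by how quickly their coverage approaches the nominal level. For a mean, the normal approximation leaves a one-sided error of order $n^{-1/2}$, and the percentile-$t$ bootstrap one of order $n^{-1}$ [Hall (1992)]. Hall and Mammen (1994) showed that this gain owes little to sampling with replacement. Under their moment conditions, exchangeable resampling weights reproduce cumulants to second order precisely when their variance is $1+o(n^{-1/2})$ and their third central moment is $1+o(1)$. Higher orders of accuracy are available by iteration [Beran (1987), Hall and Martin (1988)] or through data-dependent weights [Barbe and Bertail (1995), Guillou (1999)]. Owen (2025) has used the freedom in the weights to improve small-sample behaviour. None of these results says whether a second-order correct limit lies close to a limit with no coverage error at all.

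A separate literature insists on guarantees for finite samples. Some restriction on the population is then essential [Bahadur and Savage (1956)], and the usual one is a known bounded range. Romano and Wolf (2000) constructed conservative intervals whose length is optimal to first order; see also Austern and Mackey (2022), Martinez-Taboada and Ramdas (2026) and Ming et al. (2026). The preprint *Leave-one-out testing by betting* (arXiv:2612.40567) extends Stevens' (1950) randomized binomial interval to bounded observations, and obtains exact coverage together with first-order optimal length. Zhu and Duchi (2026) also use leave-one-out arguments for tests of a mean. Exactness is therefore known to be compatible with first-order correctness.

We determine here when it is compatible with second-order correctness. Let $\mathcal X=\{X_1,\dots,X_n\}$, $n\ge2$, be a random sample from a population on $[0,1]$. Write $\mu,\sigma^2,\mu_3$ for the population mean, variance and third central moment, and $\bar X,\hat\sigma^2,\hat\mu_3$ for those of the empirical distribution $\hat P$. Fix $0<\alpha<1$ and put $z=\Phi^{-1}(\alpha)$. The limit that second-order correct algorithms reproduce, up to $o_p(n^{-1})$, is

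$$\tilde\theta=\bar X+n^{-1/2}z\hat\sigma+n^{-1}(2z^2+1)\,\frac{\hat\mu_3}{6\hat\sigma^2},\tag{1.1}$$

where $0/0=0$. Let $\hat\theta$ be a function of $\mathcal X$ and of an independent uniform variable. We call it an *exact limit* if

$$\Pr(\mu<\hat\theta)=\alpha\quad\text{for every population on }[0,1]\text{ with }0<\mu<1.\tag{1.2}$$

Degenerate populations show that randomization cannot be avoided. Our subject is the size of $\Delta_n=n(\hat\theta-\tilde\theta)$ under a fixed nondegenerate population $Q$.

Put $\Gamma(\omega)=E_Q\{(X-\mu)e^{\mathrm i\omega(X-\mu)}\}$. We prove that there are exact limits with $\Delta_n\to0$ in probability if and only if

$$\Gamma(\omega)\ne0\quad\text{for all real }\omega\ne0.\tag{W}$$

This is quite different from Cramér's condition. For instance, the Beta$(a,b)$ distribution satisfies (W) exactly when $a\ne b$. Suppose next that, for some $0<c<C<\infty$,

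$$c\,\omega^{-k}\le|\Gamma(\omega)|\le C\omega^{-k}\quad\text{for all }\omega\ge1.\tag{W: $k$}$$

If $k>1$, the least attainable order of $\hat\theta-\tilde\theta$ is then $n^{-1-1/(2k)+o(1)}$. So within this class, the smoother the population, the farther an exact limit must lie from the second-order limit.

Several of our tools are borrowed. The leave-one-out route to exactness belongs to the work cited above, and the products in Section 2.2 are the betting scores of Waudby-Smith and Ramdas (2024). The zero-bias distribution is due to Goldstein and Reinert (1997), and (W) is Wiener's (1932) Tauberian condition for its density. Continuing a power function to complex arguments is in the tradition of Linnik (1968); see McCormack (2025) for the polynomial viewpoint. The main new step is a deconvolution, by repeated deletion of observations, that keeps coverage exact. Its iteration imitates the construction of a parametrix for an elliptic operator.

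## 2. Methods and theory.

**2.1. Summary.** Section 2.2 describes an explicit exact limit and finds its second-order behaviour. It equals $\tilde\theta$ plus centred noise of size $n^{-1}$, and its accuracy is optimal up to $O(n^{-1})$. Section 2.3 contains the main results, which say how much of the noise can be removed. Section 2.4 gives examples, and Section 2.5 returns to general resampling algorithms. Proofs are in Section 3.

**2.2. An exact limit based on the jackknife.** We specify a limit through $H(\theta)=\Pr(\hat\theta>\theta\mid\mathcal X)$, $0\le\theta<1$. Any continuous nonincreasing $H:[0,1]\to[0,1]$ will serve, with masses $1-H(0)$ and $H(1)$ placed at $0$ and $1$.

Put $y_i=X_i-\theta$. Call a function of $(\mathcal X,\theta)$ *null* if it has the form $\sum_iy_i\psi_i$, where $\psi_i$ is bounded and does not depend on $X_i$. A null function has mean zero at $\theta=\mu$. Hence $\hat\theta$ is exact whenever $H-\alpha$ is null. Both limits constructed below have this property. They therefore remain exact for independent observations in $[0,1]$ that have a common mean but different distributions.

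Let $F(s)=\prod_j(1-sy_j)$. Let $F_i$ be this product with factor $i$ deleted, and $F_{ij}$ the product with factors $i$ and $j$ deleted. Define

$$A_i=(1-\alpha)\int_0^1F_i(s)\,ds,\qquad B_i=\alpha\int_{-1}^0F_i(s)\,ds,\qquad H_0(\theta)=\alpha+\sum_{i=1}^ny_i\min(A_i,B_i).\tag{2.1}$$

This is a leave-one-out betting rule, and we claim no priority for the exactness of such rules. What we need is its fine structure.

For a nondegenerate distribution $P$ on $[0,1]$, put $Y=X-\mu$ and $m=\mu_3/(2\sigma^2)$, with moments taken under $P$. Let $Y^*$ have the zero-bias density $-\sigma^{-2}E\{YI(Y<y)\}$. Then $E\{Yf(Y)\}=\sigma^2Ef'(Y^*)$ for smooth $f$, and in particular $EY^*=m$. The density of $m-Y^*$ is

$$q_P(u)=-\sigma^{-2}E\{YI(u+Y-m<0)\}.$$

It has mean zero and is supported on an interval of length at most 1. With the convention $\hat f(\omega)=\int e^{-\mathrm i\omega u}f(u)\,du$, it follows that

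$$\Gamma(\omega)=\mathrm i\omega\sigma^2e^{\mathrm i\omega m}\hat q_P(\omega),\qquad|\hat q_P(\omega)|\ge\cos1\quad\text{for }|\omega|\le2,\tag{2.2}$$

where $\Gamma$ is computed under $P$.

**THEOREM 2.1.** *Let $v_0>0$. The positive constants $C$ and $c$ below depend only on $\alpha$ and $v_0$.*

(i) *For every sample, $H_0$ is a continuous nonincreasing map of $[0,1]$ into $[0,1]$. It therefore defines an exact limit $\hat\theta^0$.*

(ii) *If $\hat\sigma^2\ge v_0$, the conditional distribution of $n(\hat\theta^0-\tilde\theta)$ given $\mathcal X$ is within $Cn^{-1/2}$ of $q_{\hat P}$ in total variation. It gives mass at most $Ce^{-cn}$ to the complement of $[-2,2]$.*

(iii) *Let $Q$ have variance at least $v_0$. Let $\bar\theta$ be any limit whose coverage is within $\varepsilon$ of $\alpha$ for all the populations $dP\propto e^{\lambda x}dQ$, $|\lambda|\le1$. Then, for $0<\theta<1$,*

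$$\operatorname{sgn}(\mu-\theta)\,\{\Pr\nolimits_Q(\bar\theta>\theta)-\Pr\nolimits_Q(\hat\theta^0>\theta)\}\le C(n^{-1}+\varepsilon).$$

Part (iii) bounds the advantage of any competitor in discriminating against a false value $\theta$. It applies even to competitors designed with knowledge of $Q$.

**2.3. The distance to exact coverage.** The noise in $\hat\theta^0$ is as large as the skewness term in (1.1), so $\hat\theta^0$ is not second-order correct. By (2.2), condition (W) says that the characteristic function of the limiting noise never vanishes. The next two theorems show that this is exactly what is needed to remove the noise.

**THEOREM 2.2.** *There is a sequence of exact limits, depending only on $\alpha$, with the following properties under every nondegenerate population $Q$ on $[0,1]$.*

(i) *$E\Delta_n^2=O(1)$.*

(ii) *If $Q$ satisfies* (W), *then $E\Delta_n^2\to0$.*

(iii) *If $Q$ satisfies* (W: $k$) *with $k\ge1$, then $\Delta_n=O_p(n^{-1/(2k)+\varepsilon})$ for every $\varepsilon>0$.*

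**THEOREM 2.3.** *For every sequence of exact limits and every nondegenerate population $Q$ on $[0,1]$, the following hold.*

(i) *If* (W) *fails, no subsequence of $\Delta_n$ tends to zero in probability.*

(ii) *If $\Gamma(\omega)=O(\omega^{-k})$ as $\omega\to\infty$, with $k>1$, no subsequence of $n^{1/(2k)}\Delta_n$ tends to zero in probability.*

(iii) *If $E\Delta_n^2=O(1)$, then $E\Delta_n\to0$.*

Theorem 2.3 assumes neither smoothness nor symmetry of the limits. Its proof uses exactness only at populations whose density with respect to $Q$ is uniformly close to 1, so the obstruction is local.

The rates in Theorem 2.2 are pointwise in $Q$, and we do not know whether the factor $n^\varepsilon$ can be dropped. The procedure coincides with $\hat\theta^0$ until $n$ exceeds an unspecified threshold. It shows what is possible, and is not a proposal for small samples.

**2.4. Examples.**

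EXAMPLE 1 (Lattice populations). If $Q$ has span $d$, then $\Gamma(2\pi/d)=0$, so (W) fails. For binary data $q_Q$ is uniform on $[-\frac12,\frac12]$, as in Stevens' randomization.

EXAMPLE 2 (Beta populations). If $Q$ is Beta$(a,b)$, then $\mu+Y^*$ is Beta$(a+1,b+1)$. Let $f$ be the characteristic function of $\mu+Y^*-\frac12$, so that $|\Gamma(\omega)|=\sigma^2|\omega f(\omega)|$, and put $r=a+b+2$. Integration by parts gives

$$\omega f''+rf'+\tfrac14\omega f=\tfrac12\mathrm i(a-b)f,$$

whence

$$\{\omega^r\operatorname{Im}(\bar ff')\}'=\tfrac12(a-b)\,\omega^{r-1}|f|^2.$$

If $a\ne b$, it follows that $f$ has no positive zero. The endpoint expansion of Fourier integrals [Erdélyi (1956), Section 2.8] gives $|f(\omega)|\asymp\omega^{-1-\min(a,b)}$. Thus (W: $k$) holds with $k=\min(a,b)$. If $a=b$, then $f$ is a multiple of $\omega^{-a-1/2}J_{a+1/2}(\omega/2)$, and (W) fails. The least distance from $\tilde\theta$ to an exact limit is therefore of order $n^{-1}$ for Beta$(2,2)$, and $n^{-5/4+o(1)}$ for Beta$(2,3)$.

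EXAMPLE 3 (Typical populations). Among nondegenerate populations with the weak topology, (W) holds on a dense $G_\delta$. Indeed, absence of zeros on $[1,N]$ is an open condition. For density, take $Q$ with $\mu\ne\frac12$, and a Beta distribution $Q_1$ with the same mean but a different value of $m$. By (2.2), the analytic function $\operatorname{Im}(\Gamma/\Gamma_1)$ is not identically zero, so it has countably many zeros. Hence $(1-\lambda)Q+\lambda Q_1$ satisfies (W) for all but countably many $\lambda\in(0,1)$.

**2.5. Consequences for general resampling algorithms.** The following is immediate from Theorems 2.2 and 2.3.

**COROLLARY 2.4.** *Let $Q$ be a nondegenerate population on $[0,1]$. Let $\theta^R$ be a limit for which $n(\theta^R-\tilde\theta)$ converges in mean square, under $Q$, to a constant $c_R$. There are exact limits with $n(\hat\theta-\theta^R)\to0$ in mean square if and only if $c_R=0$ and* (W) *holds.*

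Suppose the resampling weights have variance $1+an^{-1/2}+o(n^{-1/2})$ and third central moment $b+o(1)$. Formal inversion of the cumulant expansions of Hall and Mammen (1994) gives, for the percentile-$t$ limit,

$$c_R=\tfrac12az\sigma-\tfrac16(b-1)(z^2-1)\mu_3/\sigma^2.$$

For a skewed population this vanishes at all levels exactly when $a=0$ and $b=1$, which is their condition. Whenever the inversion is valid in mean square, closeness to an exact limit thus separates into their condition on the weights and condition (W) on the population.

For the common bootstrap and a population with a density, $\theta^R-\tilde\theta=O_p(n^{-3/2})$ [Hall (1992), Chapters 3 and 5]. All our statements about order in probability then hold with $\theta^R$ in place of $\tilde\theta$.

## 3. Proofs of Theorems 2.1–2.3.

Throughout we write

$$h=n^{-1/2},\qquad e_i=X_i-\bar X,\qquad\hat m=\hat\mu_3/(2\hat\sigma^2),\qquad u=n(\theta-\tilde\theta),\qquad\mathcal DH=-n^{-1}\partial H/\partial\theta.$$

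If $H$ defines a limit, then $\mathcal DH$, regarded as a function of $u$, is the conditional density of $\Delta_n$, apart from the two atoms. Let $\phi=\Phi'$. Fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$.

**PROOF OF THEOREM 2.1.** (i) Put $a(s)=I(s>0)-\alpha$ and

$$D_i=A_i-B_i=\int_{-1}^1a(s)F_i(s)\,ds,\qquad M_{ij}=\int_{-1}^1s\,a(s)F_{ij}(s)\,ds>0.$$

Then

$$\frac{\partial D_i}{\partial\theta}=\sum_{j\ne i}M_{ij},\qquad D_i-D_j=(y_i-y_j)M_{ij},$$

and, on integrating by parts,

$$D_i=(1-\alpha)F_i(1)-\alpha F_i(-1)+\sum_{j\ne i}y_jM_{ij}.$$

Combining these identities,

$$\frac{\partial}{\partial\theta}(y_iD_i)=\sum_{j\ne i}(D_i-D_j)-(1-\alpha)F_i(1)+\alpha F_i(-1).$$

Let $S=\{i:D_i<0\}$. Since $\sum y_iF_i=-F'$,

$$H_0=\alpha F(-1)+\sum_{i\in S}y_iD_i=1-(1-\alpha)F(1)-\sum_{i\notin S}y_iD_i.\tag{3.1}$$

Each $D_i$ is strictly increasing in $\theta$, so $S$ changes at finitely many points. Elsewhere,

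$$-\frac{\partial H_0}{\partial\theta}=\sum_{i\in S}\sum_{j\notin S}(D_j-D_i)+(1-\alpha)\sum_{i\in S}F_i(1)+\alpha\sum_{j\notin S}F_j(-1)\ge0.$$

Continuity is clear from (2.1). The first form in (3.1) gives $H_0(1)\ge0$, and the second gives $H_0(0)\le1$.

(ii) We may take $n$ large. Because $1-x\le e^{-x-x^2/4}$ for $|x|\le1$,

$$F(s),\ F_i(s),\ F_{ij}(s)\le C\exp\{ns(\theta-\bar X)-n\hat\sigma^2s^2/4\},\qquad|s|\le1.\tag{3.2}$$

Put $t=n^{1/2}(\theta-\bar X)/\hat\sigma$ and suppose $|t-z|\le1$. Expanding the logarithm for $|s|\le n^{1/8}$, and using (3.2) otherwise, we obtain

$$F_i(hs/\hat\sigma)=e^{ts-s^2/2}\Big\{1+h\Big(\frac{e_is}{\hat\sigma}-\frac{\hat\mu_3s^3}{3\hat\sigma^3}\Big)\Big\}+O(h^2e^{-cs^2})$$

and $F_{ij}(hs/\hat\sigma)=e^{ts-s^2/2}+O(he^{-cs^2})$, for $|s|\le\hat\sigma/h$. Hence, with $W$ a $N(t,1)$ variable,

$$D_i=\frac h{\hat\sigma\phi(t)}\Big[\Phi(t)-\alpha+hE\Big\{a(W)\Big(\frac{e_iW}{\hat\sigma}-\frac{\hat\mu_3W^3}{3\hat\sigma^3}\Big)\Big\}+O(h^2)\Big],$$

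$$\frac{\partial D_i}{\partial\theta}=\frac{E\{a(W)W\}}{\hat\sigma^2\phi(t)}+O(h).$$

At $t=z$ we have $E\{a(W)W\}=\phi(z)$ and $E\{a(W)W^3\}=(z^2+2)\phi(z)$. Therefore $D_i$ has a unique zero $\theta_i$, which does not depend on $X_i$, and

$$\theta_i=\bar X+hz\hat\sigma+h^2\Big\{\frac{(z^2+2)\hat\mu_3}{3\hat\sigma^2}-e_i\Big\}+O(h^3).$$

Equivalently,

$$u_i\equiv n(\theta-\theta_i)=u+e_i-\hat m+O(h).\tag{3.3}$$

Note that $|e_i-\hat m|\le1$ and $S=\{i:u_i<0\}$.

If $u\ge2$, then $S$ is empty, and (3.1) and (3.2) show that $H_0$ and $\mathcal DH_0$ are $O(e^{-cn})$. If $u\le-2$, then $S$ contains every index, and $1-H_0$ and $\mathcal DH_0$ are $O(e^{-cn})$. If $|u|\le2$, then $y_i=e_i+O(h)$, $\partial D_i/\partial\theta=\hat\sigma^{-2}+O(h)$ and $D_i=O(n^{-1})$. Differentiating (3.1) and recalling that $\sum e_i=0$, we have in all cases

$$\mathcal DH_0=-\frac1{n\hat\sigma^2}\sum_ie_iI(u_i<0)+O\{hI(|u|\le2)+e^{-cn}\}.\tag{3.4}$$

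By (3.3), the leading term is within $O(h)$ of $q_{\hat P}$ in $L^1$. This proves (ii).

(iii) The tilted populations have variance at least $v_0/3$, so their means cover $|\theta-\mu|\le v_0/3$. For other $\theta$, part (ii) and Hoeffding's inequality show that $\Pr_Q(\hat\theta^0>\theta)$ is exponentially close to $I(\theta<\mu)$, which suffices.

Otherwise let $P$ be the tilted population with mean $\theta$, and put $T=n^{1/2}(\bar X-\theta)$. The likelihood ratio $dQ^n/dP^n$ is $M(T)=e^{yT}/E_Pe^{yT}$, where $y$ has the sign of $\mu-\theta$. The variance bound gives $E_Pe^{yT}\ge e^{cy^2}$. Hence $M$ and $M'$ are bounded on bounded sets, uniformly in $y$.

Let $H^*$ equal 1 for $T>T^*$ and 0 for $T<T^*$, with $T^*$ and the value at $T^*$ chosen so that $E_PH^*=\alpha$. By the Berry–Esseen theorem, $T^*=-z\sigma_P+O(h)$. The Neyman–Pearson inequality gives

$$\operatorname{sgn}(y)\{\Pr\nolimits_Q(\bar\theta>\theta)-E_QH^*\}\le M(T^*)\varepsilon\le C\varepsilon.$$

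Since $E_PH_0(\theta)=\alpha$,

$$E_Q(H^*-H_0)=E_P[(H^*-H_0)\{M(T)-M(T^*)\}].\tag{3.5}$$

The event $\hat\sigma^2<v_0/6$ has exponentially small probability under both $P$ and $Q$. Off this event, part (ii) shows that $H^*-H_0$ is exponentially small unless $|T-T^*|\le C(h+|\hat\sigma^2-\sigma_P^2|)$. That inequality implies $|T|\le C$ and $|T-T^*|\le h(R_1+R_2)$, where

$$R_l=C\Big[1+\Big|h\sum\{(X_i-\theta)^2-\sigma_P^2\}\Big|\Big]$$

and the sum is over the $l$th half of the sample. Given that half, the Berry–Esseen theorem for the other half bounds the probability of $|T-T^*|\le2hR_l$ by $ChR_l$. So the modulus of (3.5) is at most $Ch^2E_P(R_1^2+R_2^2)+Ce^{-cn}\le C/n$. □

**PROOF OF THEOREM 2.2.** We add null functions to $H_0$ so as to replace $q_{\hat P}$ by a narrow density, and then check that the result is still monotone.

Fix an integer $p\ge10$, and put $\rho=n^{-1/2+1/p}$ and $\eta=n^{-1/4}$. In Steps 1–4, $n$ is large, constants may depend on $\alpha$ and $p$, and all estimates are uniform in the sample and in $\theta$.

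Let $b$ be an even Schwartz probability density with $\hat b$ supported in $[-1,1]$. Put $b_l(u)=2^lb(2^lu)$ for $0\le l\le L=\lfloor\log_2n^{1/2}\rfloor$. Split $b_l=b_l^-+b_l^+$, where $\hat b_l^-=\chi\hat b_l$. Let $w$ be the probability density proportional to $(1+u^2)^{-25}$.

*Step 1: choice of resolution.* Let $P$ range over signed measures on $[0,1]$ with total variation norm $\|P\|<2$, and let $|\theta|<3$. Derivatives in $(\theta,P)$ are Fréchet derivatives. Define $v(P)$ and $\tau(P)$ by expressing $\hat\sigma^2$ and $\tilde\theta$ in terms of $\int x^jd\hat P$, $j=1,2,3$, and replacing $\hat P$ by $P$. For $v(P)>1/(4p)$ and $|\omega|\le n^{1/2}$, put

$$d(x,P)=n\{\tau(P)-\tau(P-n^{-1}\delta_x)\},\qquad G_\omega(\theta,P)=\int(x-\theta)e^{\mathrm i\omega d(x,P)}P(dx).$$

Now $\tau(P)=\int x\,dP+h\tau_1(P)$, where $\tau_1$ has bounded derivatives of all orders. Hence $d(x,P)-x$ and all its derivatives in $P$ are $O(h)$. Since $|\omega|h\le1$, the derivatives of $G_\omega$ in $(\theta,P)$ of each order are bounded, uniformly in $n$ and $\omega$. So is $\partial G_\omega/\partial\omega$. Also $|G_{-\omega}|=|G_\omega|$.

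Define

$$\Xi_l(P)=n^2\int_1^{2^l}\Big(\frac\rho{|G_\omega(\tau(P),P)|}\Big)^{2p}d\omega,\qquad\chi_l=\chi(\Xi_l),$$

with $\chi(\infty)=0$ and $\chi_{L+1}=0$. Then $1=\chi_0\ge\chi_1\ge\cdots$.

For $l\ge1$, let $g_l$ be the minimum of $|G_\omega(\tau(P),P)|$ over $1\le\omega\le2^l$. If $g_l<\rho$, the integrand exceeds $4^{-p}$ on an interval of length $c\rho$, so $\Xi_l>2$. If $g_l\ge n^{2/p}\rho$, then $\Xi_l\le1$. Thus

$$g_l<\rho\ \Rightarrow\ \chi_l=0,\qquad\qquad g_l\ge n^{-1/2+3/p}\ \Rightarrow\ \chi_l=1.\tag{3.6}$$

Where $g_l\ge\rho$, the $j$th derivative of $\Xi_l$ is at most $C_j\rho^{-j}\Xi_l$. It follows that $\chi_l$ is smooth, with $j$th derivative $O(\rho^{-j})$.

Put $V(P)=\{1-\chi(pv(P))\}^{50}$ and $\pi_l=V(\chi_l-\chi_{l+1})$, both taken to be zero when $v(P)\le1/p$. Then $\pi_l\ge0$ and $\sum_l\pi_l=V$. The $j$th derivative of $\pi_l$ is $O(\rho^{-j})$. When no argument is shown, $V$ and $\pi_l$ are evaluated at $\hat P$.

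*Step 2: low frequencies.* For a nondegenerate distribution $P$, let $\kappa_l[P]$ be the real function with Fourier transform $\hat b_l^-/\hat q_P$. By (2.2), its Schwartz seminorms are bounded uniformly in $l$ and $P$. In each seminorm it is Lipschitz as a function of $q_P\in L^1$, again uniformly. It has integral 1 and first moment 0, and $\kappa_l[P]*q_P=b_l^-$.

Let $P_i=\hat P-n^{-1}\delta_{X_i}$, let $\hat P_i=nP_i/(n-1)$, and define

$$K_i=\eta V(P_i)\,w+(1-\eta)\sum_l\pi_l(P_i)\,\kappa_l[\hat P_i].$$

Let $K$ be the same expression with $\hat P$ in place of both $P_i$ and $\hat P_i$. Put

$$\zeta_i(s)=-\int_s^\infty(x-s)K_i(x)\,dx\quad(s\ge0),\qquad\zeta_i(s)=-\int_{-\infty}^s(s-x)K_i(x)\,dx\quad(s<0).$$

This is continuous at 0, because $K_i$ has first moment 0. The function

$$H_1(\theta)=n^{-1}\sum_iy_i\,\zeta_i(u_i)/v(P_i)$$

is null; terms with $V(P_i)=0$ are taken to be zero. If $\hat\sigma^2<1/(2p)$, then $H_1=0$ and $V=0$. We therefore assume $\hat\sigma^2\ge1/(2p)$, so that (3.3) and (3.4) apply.

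Put $\bar V=V+h^{50}$. Deleting an observation changes $V^{1/50}$ by $O(h^2)$. Treating the cases $V^{1/50}\ge h$ and $V^{1/50}<h$ separately gives $|V(P_i)-V|\le Ch\bar V$. Moreover,

$$\sum_l|\chi_l(P_i)-\chi_l(\hat P)|\le CL/(n\rho)\le Ch,\qquad\|q_{\hat P_i}-q_{\hat P}\|_1\le C/n.$$

Therefore $|K|+|K_i|\le C\bar Vw$ and $|K_i-K|\le Ch\bar Vw$. Integrating over the tails,

$$|\zeta_i(s)|+(1+|s|)|\zeta_i'(s)|\le C\bar V(1+s^2)w(s),$$

$$\zeta_i'(s)=\int_s^\infty K-VI(s<0)+O\{h\bar V(1+|s|)w(s)\}.$$

Differentiate $H_1$, and use (3.3), $v(P_i)=\hat\sigma^2+O(h^2)$ and $y_i=e_i+O\{h(1+|u|)\}$. This gives

$$\mathcal DH_1=-\frac1{n\hat\sigma^2}\sum_ie_i\Big\{\int_{u+e_i-\hat m}^\infty K-VI(u_i<0)\Big\}+O\{h\bar V(1+u^2)w(u)\}.$$

By the zero-bias identity, the terms involving $K$ sum to

$$K*q_{\hat P}=\eta V\,w*q_{\hat P}+(1-\eta)\sum_l\pi_lb_l^-.$$

By (3.4), the indicator terms sum to $-V\mathcal DH_0$, up to an error of the displayed order plus $O(e^{-cn})$.

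For $|u|\le n^{1/10}$ we have $h(1+u^2)=o(\eta)$. For larger $|u|$ we have $(1+u^2)w(u)=o(n^{-4})$. Since $w*q_{\hat P}\ge cw$, it follows that

$$\mathcal D(H_0+H_1)=(1-V)\mathcal DH_0+(1-\eta)\sum_l\pi_lb_l^-+\{1+o(1)\}\eta V\,w*q_{\hat P}+o(n^{-4}).\tag{3.7}$$

This holds trivially when $\hat\sigma^2<1/(2p)$.

*Step 3: high frequencies.* Define

$$(\mathcal Jf)(\theta,P)=\int(x-\theta)f(\theta,P-n^{-1}\delta_x)\,P(dx).$$

At $P=\hat P$ this is a null function. Fix $l\ge1$ and $1\le|\omega|\le2^l$, and put $\mathcal E=\exp[\mathrm i\omega n\{\theta-\tau(P)\}]$. For $f$ supported where $v(P)\ge1/(2p)$, the definition of $d$ gives

$$\mathcal J(\mathcal Ef)=\mathcal E\,(G_\omega f-\mathcal Rf),\tag{3.8}$$

where

$$\mathcal Rf=\int(x-\theta)e^{\mathrm i\omega d(x,P)}\{f(\theta,P)-f(\theta,P-n^{-1}\delta_x)\}P(dx).$$

By the mean value theorem and the product rule, the $j$th derivative of $\mathcal Rf$ is at most $C_jn^{-1}$ times a bound on the derivatives of $f$ of orders up to $j+1$. Now set

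$$f_0=\pi_l(P)\,\chi[16\{\theta-\tau(P)\}/\rho],\qquad f_{r+1}=\mathcal R(f_r/G_\omega),\quad0\le r<5p.$$

Here $f_r$ is defined for $\|P\|<2-r/n$, and the quotient is zero off the support of $f_r$.

On the support of $f_0$ we have $|G_\omega|\ge\rho/2$, by (3.6) and the bound $|\partial G_\omega/\partial\theta|\le2$. Each application of $\mathcal R$ enlarges the support by a distance at most $1/n$. So on the support of every $f_r$ we have $|G_\omega|\ge\rho/4$ and $v(P)\ge1/(2p)$, and the $j$th derivative of $1/G_\omega$ is $O(\rho^{-1-j})$. By induction, the $j$th derivative of $f_r$ is $O\{(n\rho^2)^{-r}\rho^{-j}\}$. Note that $(n\rho^2)^{-5p}=n^{-10}$.

By (3.8), $\mathcal J(\mathcal Ef_r/G_\omega)=\mathcal E(f_r-f_{r+1})$. Summing over $r$ and putting $P=\hat P$, we obtain a null function

$$N_{l,\omega}=\pi_l\,\chi\{16u/(n\rho)\}\,e^{\mathrm i\omega u}+O(n^{-10}),$$

in which the remainder has $\theta$-derivative $O(n^{-8})$. Define the null function

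$$H_2=\frac{1-\eta}{2\pi}\sum_{l=1}^L\operatorname{Re}\int\frac{\mathrm i\,\hat b_l^+(\omega)}\omega\,N_{l,\omega}\,d\omega.$$

Since $b_0^+=0$, Fourier inversion gives

$$H_2=(1-\eta)\,\chi\{16u/(n\rho)\}\sum_{l=0}^L\pi_l\int_u^\infty b_l^++O(n^{-7}),$$

where the remainder also has $\theta$-derivative $O(n^{-7})$. For every $j$, both $b_l^+(u)$ and $\int_u^\infty b_l^+$ are $O\{n^{1/2}(1+|u|)^{-j}\}$. As $n\rho\ge n^{1/2}$, the cutoff has negligible effect. Hence

$$\mathcal DH_2=(1-\eta)\sum_l\pi_lb_l^++o(n^{-4}).\tag{3.9}$$

*Step 4: monotonicity.* Let $c_\alpha=\frac12\min(\alpha,1-\alpha)$, and put

$$H=(1-n^{-3})(H_0+H_1+H_2)+n^{-3}\{\alpha+c_\alpha(\bar X-\theta)\}.$$

Then $H-\alpha$ is null, and $H$ is Lipschitz in $\theta$. By (3.7) and (3.9),

$$\mathcal DH=(1-n^{-3})\Big[(1-V)\mathcal DH_0+(1-\eta)\sum_l\pi_lb_l+\{1+o(1)\}\eta V\,w*q_{\hat P}\Big]+\{c_\alpha+o(1)\}n^{-4}.$$

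Every term is nonnegative for large $n$.

It remains to check the endpoints. If $\hat\sigma^2\ge1/(2p)$, then $\bar X(1-\bar X)\ge1/(2p)$, so $|u|\ge cn$ at $\theta=0$ and $\theta=1$. The preceding estimates therefore give $H_1+H_2=o(n^{-3})$ at those points, for all samples. Since $\alpha+c_\alpha(\bar X-\theta)$ lies in $[c_\alpha,1-c_\alpha]$, we get $H(0)\le1$ and $H(1)\ge0$.

Thus there is $n_p$ such that $H$ defines an exact limit for all $n\ge n_p$. Enlarging $n_p$ if necessary, and using Theorem 2.1(ii) for the atoms, we also have the following. When $V=1$, the conditional distribution of $\Delta_n$ is dominated by the measure with density

$$\sum_l\pi_lb_l+2\eta\,w*q_{\hat P},\tag{3.10}$$

plus a measure of mass at most $7n^{-3}$.

Take $n_p$ strictly increasing in $p$. Use the construction with parameter $p$ when $n_p\le n<n_{p+1}$, and use $\hat\theta^0$ when $n<n_{10}$. This defines the sequence in the theorem, and $p\to\infty$ with $n$.

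*Step 5: behaviour under $Q$.* Constants now depend on $\alpha$ and $Q$, but not on $p$. The event $V\ne1$ has exponentially small probability, and $|\Delta_n|\le Cn$ always. By (3.10),

$$E\Delta_n^2\le C\,E\sum_l\pi_l4^{-l}+o(1).\tag{3.11}$$

This proves (i).

With $Y=X-\mu$, define

$$\xi(X)=Y+hz(Y^2-\sigma^2)/(2\sigma),\qquad\Gamma_n(\omega)=E\{Ye^{\mathrm i\omega\xi(X)}\}.$$

Suppose $|\Gamma(\omega)|\le C(1+|\omega|)^{-k}$ for some $k\ge0$; this is always true for $k=0$. We claim that

$$|\Gamma_n(\omega)-\Gamma(\omega)|\le Ch\,\omega^{1-k},\qquad1\le\omega\le n^{1/2}.\tag{3.12}$$

Indeed, the function $f(y)=\chi(y)[\exp\{\mathrm i\omega hz(y^2-\sigma^2)/(2\sigma)\}-1]$ satisfies $|\hat f(\lambda)|\le C_j\omega h(1+|\lambda|)^{-j}$ for every $j$. The claim follows from

$$\Gamma_n(\omega)-\Gamma(\omega)=(2\pi)^{-1}\int\hat f(\lambda)\Gamma(\omega+\lambda)\,d\lambda.$$

By Taylor expansion, $d(x,\hat P)-\xi(x)$ equals a quantity not depending on $x$, plus $O_p(h^2)$ uniformly in $x$. Also $\tilde\theta=\mu+O_p(h)$. Apply Hoeffding's inequality to $n^{-1}\sum Y_ie^{\mathrm i\omega\xi(X_i)}$ on a grid of values of $\omega$ with mesh $h$. This gives

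$$\sup_{1\le\omega\le n^{1/2}}\Big|\,|G_\omega(\tilde\theta,\hat P)|-|\Gamma_n(\omega)|\,\Big|=O_p(h\log n).\tag{3.13}$$

Under (W), it follows from (3.6), (3.12) and (3.13) that $\Pr(\chi_l=1)\to1$ for each fixed $l$. When $\chi_l=1$ we have $\pi_0=\dots=\pi_{l-1}=0$. So (3.11) gives (ii).

Under (W: $k$), take $0<\varepsilon<1/(2k)$, and let $l$ be the largest integer with $2^l\le n^{1/(2k)-\varepsilon}$. Since $k\ge1$, we have $2^lh\to0$. Then (3.12) gives $|\Gamma_n|\ge cn^{-1/2+k\varepsilon}$ on $[1,2^l]$. As $p\to\infty$, (3.6) and (3.13) show again that $\Pr(\chi_l=1)\to1$. Hence (3.10) gives $\Delta_n=O_p(2^{-l})$, proving (iii). □

**PROOF OF THEOREM 2.3.** Expectations are under $Q$. Put $Y_i=X_i-\mu$, $Z_n=h\sum Y_i$ and $\hat s=n^{1/2}(\hat\theta-\mu)$.

We first extend (1.2) to complex measures. Let $s$ lie in a bounded interval and let $n$ be large. If $f$ is bounded and complex-valued, with $E\{(Y-hs)f(X)\}=0$, then

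$$E\Big[\{I(\hat s>s)-\alpha\}\prod_if(X_i)\Big]=0.\tag{3.14}$$

To see this, note that $f_0=1+hsY/\sigma^2\ge\frac12$ satisfies the same constraint. Replace $f$ in (3.14) by $\lambda_0f_0+\lambda_1\operatorname{Re}f+\lambda_2\operatorname{Im}f$. The left-hand side becomes a polynomial in $(\lambda_0,\lambda_1,\lambda_2)$. For real values near $(1,0,0)$, the new function is proportional to the $Q$-density of a population with mean $\mu+hs$. The polynomial vanishes there by (1.2), and hence vanishes identically. Evaluating it at $(0,1,\mathrm i)$ gives (3.14).

(i) and (ii). In case (i), let $\omega$ be a positive zero of $\Gamma$. In case (ii), let $\omega=n^{1/(2k)}$. In both cases $\omega\ge1$ and $\omega h\to0$, and (3.12) gives $\Gamma_n(\omega)=O(h)$. Suppose that $\omega\Delta_n\to0$ in probability along a subsequence, to which we now restrict attention.

Put

$$\beta(s)=\sigma^{-2}\{sEe^{\mathrm i\omega\xi(X)}-n^{1/2}\Gamma_n(\omega)\}.$$

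This is an affine function of $s$ with bounded coefficients, and $f=e^{\mathrm i\omega\xi}+h\beta(s)Y$ satisfies the constraint for (3.14). With $U_i=Y_ie^{-\mathrm i\omega\xi(X_i)}$,

$$\prod_if(X_i)=e^{\mathrm i\omega\sum\xi(X_i)}\Lambda(s),\qquad\Lambda(s)=\prod_i\{1+h\beta(s)U_i\}.$$

Since $|U_i|\le1$ and $EU_i=O(h)$, we have $E|\Lambda(s)|^2\le(1+C/n)^n$ on bounded sets of complex $s$. By Cauchy's formula, the supremum of $|\Lambda|+|\Lambda'|+|\Lambda''|$ over a bounded interval is bounded in $L^2$.

Let $g$ be smooth with compact support, and put $N=\omega n^{1/2}$. Multiply (3.14) by $g(s)e^{-\mathrm iNs}$ and integrate over $s$. On integrating by parts twice, the only term of order $N^{-1}$ comes from the jump at $s=\hat s$, and the rest is $O(N^{-2})$ in $L^2$. Therefore

$$E\Big[g(\hat s)\Lambda(\hat s)\exp\Big\{\mathrm i\omega\sum_i\xi(X_i)-\mathrm iN\hat s\Big\}\Big]=O(N^{-1}).\tag{3.15}$$

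Expanding (1.1) gives $n(\tilde\theta-\mu)=\sum\xi(X_i)+c_n+O_p(h)$, for constants $c_n$. So the exponential in (3.15) equals

$$\exp\{-\mathrm i\omega(c_n+\Delta_n)\}+o_p(1)=e^{-\mathrm i\omega c_n}+o_p(1).$$

It follows that $E\{g(\hat s)\Lambda(\hat s)\}\to0$.

On the other hand, $\hat s=Z_n+z\sigma+o_p(1)$. Uniformly on bounded intervals,

$$\log\Lambda(s)=\beta(s)\,h\sum U_i-\tfrac12\beta(s)^2EU_1^2+o_p(1).$$

Pass to a further subsequence along which $\beta\to\beta_\infty$, $EU_1^2\to c_\infty$, and $(Z_n+z\sigma,\,h\sum U_i)$ converges in distribution to a Gaussian vector $(Z,U)$ in $\mathbb R\times\mathbb C$. Here $\operatorname{Var}Z=\sigma^2>0$. By uniform integrability,

$$E\big[g(Z)\exp\{\beta_\infty(Z)U-\tfrac12c_\infty\beta_\infty(Z)^2\}\big]=0$$

for every such $g$. Given $Z$, the variable $U$ is Gaussian, so the conditional expectation of the exponential is $e^{\Pi(Z)}$ for a complex polynomial $\Pi$. Taking $g=\chi e^{-\Pi}$ gives $E\chi(Z)=0$, a contradiction.

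(iii) Put $s^0=n^{1/2}(\hat\theta^0-\mu)$ and $\Lambda_0(s)=\prod(1+hsY_i/\sigma^2)$. Apply (3.14), with $f=f_0$, to both $\hat\theta$ and $\hat\theta^0$. Subtracting, and integrating against a continuous $g$ with compact support, we obtain

$$E\int_{s^0}^{\hat s}g(s)\Lambda_0(s)\,ds=0.\tag{3.16}$$

By hypothesis and Theorem 2.1(ii), $\Delta_n'=n(\hat\theta-\hat\theta^0)$ is bounded in $L^2$. Hence $\hat s-s^0\to0$ in probability, and $Z_n=s^0-z\sigma+o_p(1)$. On the support of $g$,

$$\Lambda_0(s)=\exp\{(sZ_n-s^2/2)/\sigma^2+o_p(1)\},\qquad0\le\Lambda_0(s)\le e^{C|Z_n|},$$

and the last bound has bounded moments of all orders.

Let $\ell(s)=\exp\{(s^2/2-z\sigma s)/\sigma^2\}$. The average of $g\Lambda_0$ between $s^0$ and $\hat s$ thus differs from $g(s^0)\ell(s^0)$ by a quantity tending to zero in $L^2$. Multiplying (3.16) by $n^{1/2}$ now gives

$$E\{\Delta_n'\,g(s^0)\ell(s^0)\}\to0.$$

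Take $g(s)=\chi(s/T)/\ell(s)$ and let $T\to\infty$. Since $s^0$ is tight, the Cauchy–Schwarz inequality gives $E\Delta_n'\to0$. Finally, $nE(\hat\theta^0-\tilde\theta)\to0$ by Theorem 2.1(ii), because $q_{\hat P}$ has mean zero. □
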